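# Large deviations across the interpolation threshold in regularized linear regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model with at least as many predictors $P$ as observations $N$ can reproduce its training data exactly. A regularizer such as Ridge or Lasso lets typical quantities pass smoothly through this interpolation threshold. We ask whether the same holds for rare datasets, and prove that it does not. For Gaussian design and noise, a fixed teacher, and any locally bounded regularizer of at least linear growth, the tail probability of the minimal training loss is log-concave if and only if $N\ge P+2$. For $r=P/N<1$, the Legendre transform of the cumulant generating function therefore gives the exact upper-tail exponent. For $r>1$, no convex rate function describes the loss, so the recently proposed Legendre formula fails, by an amount that diverges with the loss. For Ridge we obtain the correct rate function in closed form and determine exactly when it is convex.

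---

*Introduction -* The quality of a regression is usually judged from one dataset, so it matters how often the sample alone makes the fit unusually good or bad. Large deviation theory measures this through a rate function, the exponential cost per predictor of observing a given training loss.

Bartolucci, Caccioli, Caravelli and Vivo [1] recently used replicas to compute the cumulant generating function of this loss for separable regularizers, and took its Legendre transform as the rate function. Their simulated rate functions, all at $r<1$, agree with the prediction. They also observe that regularization eliminates the divergence of the order parameters at $r=1$. This suggests a question: *do the rare events of a regularized regression still detect the interpolation threshold?* We show that they do, through the convexity of the rate function. Convexity matters here because a Legendre transform can only produce convex functions [2].

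The closest rigorous work is that of Dembo and Zeitouni [3], who confirmed in one range and corrected in another a replica prediction [4] for quadratic optimization on the sphere. Their annealed rate function for a Gaussian field is convex, so that discrepancy is of a different kind. In regression, Asgari, Montanari and Saeed [5] give exponential upper bounds on atypical minimizers. Zhu and Lu [6] show that a nearly singular design gives the ridgeless *prediction risk* a heavy tail, which Ridge suppresses. Nearly singular designs also drive our results, but their effect on the training loss persists at every regularization strength.

*Model -* As in [1], the design $X\in\mathbb R^{N\times P}$ and the noise $\epsilon\in\mathbb R^N$ have independent standard normal entries. We set $A=X/\sqrt P$ and $y=A\beta+\epsilon$, with the teacher $\beta$ independent of $(X,\epsilon)$. For a regularizer $G:\mathbb R^P\to[0,\infty)$, the minimal loss and its tail are

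$$
\mathcal E=\inf_w\Big\{\tfrac12|y-Aw|^2+G(w)\Big\},\qquad S(t)=\mathbb P(\mathcal E>t).
$$

Separable regularizers have $G(w)=\sum_jg(w_j)$, with $g=\lambda w^2/2$ for Ridge, $g=\lambda|w|/2$ for Lasso, and $g=0$ for Ordinary Least Squares (OLS). Limits are taken with $P/N\to r$, and $\alpha=1/r$. Put

$$
\Phi_P(s)=-\frac1P\log\langle e^{-s\mathcal E}\rangle,\qquad \Phi=\limsup_{P\to\infty}\Phi_P .
$$

The prediction of [1] is that $\mathcal E/P$ has the rate function

$$
\psi_{\rm L}(\xi)=\sup_s\{\Phi(s)-s\xi\}.\tag{1}
$$

*Summary of results -* The first result locates the threshold at finite size. It requires neither convexity nor separability.

**Theorem 1.** *Fix $N$, $P$ and $\beta$.*

*(a) If $N\ge P+2$, then $S$ is log-concave for every $G$, and for all $\xi>0$*

$$
0\le-\frac1P\log S(P\xi)-\sup_{s\le0}\{\Phi_P(s)-s\xi\}\le\frac{1+\log\max(1,P\xi)}{P}.\tag{2}
$$

*(b) Let $G$ be locally bounded, with $G(w)\ge c|w|-C$ for some $c>0$. For all $N,P\ge1$ there is $K\in(0,\infty)$ such that*

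$$
S(t)\sim K\,t^{(N-P)/2-1}e^{-t}\qquad(t\to\infty).\tag{3}
$$

*For every such $G$, the tail $S$ is log-concave if and only if $N\ge P+2$.*

For OLS with $N>P$, the variable $2\mathcal E$ is chi-squared with $N-P$ degrees of freedom. By (3), regularization preserves the form of this tail and continues it to a *negative* number of degrees of freedom. In particular, $\langle e^{\mathcal E}\rangle$ is finite exactly when $P>N$.

The power of $t$ in (3) is extensive, and the second result shows that it survives when $P\to\infty$ is taken first.

**Theorem 2.** *Let $G$ be separable with $g$ locally bounded. Let the $\beta_j$, random or not, be uniformly bounded. Assume one of the following:*

*(i) $r<1$, or $g(w)\ge c|w|-C$. In this case put $\nu=1$.*

*(ii) $r>1$ and $c|w|^\nu-C\le g(w)\le C(1+|w|^\nu)$, with $0<\nu<1$.*

*Then there are constants $\xi_0,C'$ such that, for every $\xi\ge\xi_0$,*

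$$
\limsup_{P\to\infty}\Big|-\frac1P\log S(P\xi)-\xi-\kappa\log\xi\Big|\le C',\qquad
\kappa=\frac{r-1}{r}\Big(\frac1\nu-\frac12\Big).\tag{4}
$$

*If $r>1$, then $\mathcal E/P$ satisfies no large deviation principle at speed $P$ with a convex rate function. Moreover $\psi_{\rm L}(\xi)\le\xi$ for large $\xi$, so (1) falls short by at least $\kappa\log\xi-C'$.*

For Ridge, Lasso and the elastic net, $\kappa=(r-1)/(2r)$, whatever the regularization strength. The failure cannot be repaired by computing $\Phi$ more accurately, since (1) is convex for every $\Phi$.

For Ridge we can say exactly what replaces (1). Let $b_\star$ be the positive root of $b^2+(\lambda+1-\alpha)b=\alpha\lambda$, and for $b>0$ define

$$
\ell(b)=\frac12\Big[b+\frac{\lambda v\,b}{\lambda+b}\Big],\qquad
j(b)=\frac12\Big[b-b_\star-\alpha\log\frac b{b_\star}+\log\frac{\lambda+b}{\lambda+b_\star}\Big].\tag{5}
$$

**Theorem 3.** *For Ridge with $\lambda>0$ and $|\beta|^2=vP$, the loss $\mathcal E/P$ satisfies a large deviation principle on $(0,\infty)$ at speed $P$. Its rate function is given by $\psi(\ell(b))=j(b)$, and its typical value is $\xi_\star=\ell(b_\star)$.*

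*(a) Let $r>1$. Let $\tau_c$ be the unique root in $(0,1)$ of $\tau-\lambda v\tau(1-\tau)=\alpha$, and put $\xi_c=\ell\big(\lambda\tau_c/(1-\tau_c)\big)$. Then $\psi_{\rm L}=\psi$ on $[\xi_\star,\xi_c]$, while*

$$
\psi_{\rm L}(\xi)=\psi(\xi_c)+\xi-\xi_c<\psi(\xi)\qquad\text{for all }\xi>\xi_c .
$$

*(b) Let $r\le1$. Then $\psi_{\rm L}=\psi$ on $[\xi_\star,\infty)$. The whole function $\psi$ is convex if and only if $v\le v_c$, with $v_c$ given by (S11). This threshold is finite exactly when*

$$
\alpha-1>2\lambda+3(\alpha\lambda^2)^{1/3}.\tag{6}
$$

The failure in (a) need not involve extreme losses. For $r=2$, $\lambda=0.1$ and $v=1$, Eq. (5) gives $\xi_\star\simeq0.058$, $\xi_c\simeq0.081$ and $\psi(\xi_c)\simeq0.013$. At $P=300$ the onset thus has exponential weight about $e^{-4}$. At $\xi=0.1875$ the true rate is $0.179$, against $\psi_{\rm L}\simeq0.119$. As $\lambda\to0$ one has $\xi_c/\xi_\star\to1$, so (1) misses essentially the whole upper tail.

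Part (b) gives a second failure, in the *lower* tail, for strong signals. A random teacher can give a third: for Gaussian weights of variance greater than $1/\lambda$, the rate function is non-convex at every $r$ (Sec. S4).

*Sketch of the derivation -* The loss is an infimum of affine functions of the Gram matrix of $(X,\epsilon)$, so it is concave in that matrix for any regularizer. The Gram matrix has a log-concave density when $N\ge P+2$, and Prékopa's theorem then gives Theorem 1(a).

A loss $P\xi$ with $\xi$ large requires $|\epsilon|^2\simeq2P\xi$, which has weight $e^{-P\xi}\xi^{N/2}$. The student would absorb much of this noise unless every column of $X$ were nearly orthogonal to it. That costs a factor $\xi^{-1/2}$ per column, giving $e^{-P\xi}\xi^{(N-P)/2}$ in total. A sublinear regularizer makes large weights cheap, so about $P-N$ directions must be orthogonal to higher accuracy. This explains the dependence on $\nu$.

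For Ridge, minimizing over the directions orthogonal to the teacher leaves a function of one $2\times2$ random matrix. We compute its density up to a factor that stays bounded as $P\to\infty$. Complete proofs are in the Supplemental Material.

*Conclusions and Outlook -* The interpolation threshold of a regularized regression remains visible in its rare events. Below it, for a fixed teacher, exponential tilting describes the entire upper tail. Above it, sufficiently bad fits are exponentially rarer than tilting predicts.

For Ridge, the saddle-point equations of [1] still contain the correct answer. They must be followed into $s<-1$, where the generating function itself is infinite (Sec. S5). We have not proved the analogous statement for Lasso, where (4) determines the exponent only up to a bounded term. Bounded regularizers, such as best-subset selection, are not covered when $r>1$.

---

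# Supplemental Material

## S1. Representation of the minimal loss

Put $u=\beta-w$ and $f(u)=G(\beta-u)$, so that

$$
\mathcal E=\inf_u\{\tfrac12|\epsilon+Au|^2+f(u)\}.
$$

Rotate the observations so that $\epsilon=Re_1$, with $R=|\epsilon|$. The rotated design has the same law and is independent of $R$. Call its first row $a$ and its remaining $N-1$ rows $A'$. Then

$$
\mathcal E=\inf_u\{\tfrac12(R+a\cdot u)^2+F(u)\},\qquad F(u)=\tfrac12|A'u|^2+f(u),\tag{S1}
$$

with $R,a,A'$ independent. Let $T=R^2/2$ and $\theta=-Ra$. The variable $T$ has the Gamma law of shape $N/2$, and given $T$ the entries of $\theta$ are independent $\mathcal N(0,2T/P)$. Expanding the square,

$$
\mathcal E=T-D_T(\theta),\qquad D_T(\theta)=\sup_u\Big\{\theta\cdot u-\frac{(\theta\cdot u)^2}{4T}-F(u)\Big\}.\tag{S2}
$$

We use the following standard facts.

- **(F1)** A marginal of a log-concave function is log-concave [7].
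- **(F2)** For an $n\times m$ standard Gaussian matrix with $n\ge m$, each of the events $s_{\max}>\sqrt n+\sqrt m+x$ and $s_{\min}<\sqrt n-\sqrt m-x$ for its singular values has probability at most $e^{-x^2/2}$ [8].
- **(F3)** A convex function on a half-line that is $o(x)$ as $x\to+\infty$ is nonincreasing.

We also use Cramér's theorem, the contraction principle and Varadhan's lemma [9, Theorems 2.2.3, 4.2.1 and 4.3.1].

## S2. Tail at finite size: proof of Theorem 1

### A. Log-concavity for $N\ge P+2$

Let $W$ be the Gram matrix of the $P+1$ columns of $(X,\epsilon)$. On the positive definite cone it has the Wishart density

$$
\propto(\det W)^{(N-P-2)/2}e^{-\operatorname{tr}W/2},
$$

which is log-concave for $N\ge P+2$. With $\hat u=(u/\sqrt P,1)$,

$$
\mathcal E(W)=\inf_u\{\tfrac12\hat u^\top W\hat u+f(u)\}
$$

is concave in $W$. Hence $\{(W,t):W\succ0,\ \mathcal E(W)>t\}$ is convex. Integrating its indicator against the Wishart density, (F1) shows that $S$ is log-concave. Concavity of an optimum in the disorder is used in a related way in [3, Proposition 1.5].

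Since $G\ge0$, the loss dominates the OLS loss, which is Gamma distributed with shape $(N-P)/2\ge1$. Thus $S(x)\ge e^{-x}$ for $x\ge0$.

Fix $t>0$, and let $-\sigma\le0$ be a supergradient of $\log S$ at $t$. With $M=S(t)e^{\sigma t}$,

$$
S(x)\le Me^{-\sigma x}\qquad\text{for all }x.
$$

Taking $x=0$ and $x\to\infty$ gives $M\ge1$ and $\sigma\le1$.

Let $\mathcal C(t)=\inf_{\eta\ge0}e^{-\eta t}\langle e^{\eta\mathcal E}\rangle$, so that $S(t)\le\mathcal C(t)$ by Markov's inequality. If $\sigma t\le1$, then $\mathcal C(t)\le1\le M\le eS(t)$. Otherwise choose $\eta=\sigma-1/t$. Then

$$
\langle e^{\eta\mathcal E}\rangle=1+\eta\int_0^\infty e^{\eta x}S(x)\,dx\le M(1+\eta t)=M\sigma t,
$$

so $\mathcal C(t)\le e\,tS(t)$. In both cases $S(t)\le\mathcal C(t)\le e\max(1,t)S(t)$. Setting $t=P\xi$ gives (2).

### B. Exact asymptotics for all $N$ and $P$

Let $f_0=\sup_{|u|\le1/2}f(u)$ and $Q=f_0+\|A'\|^2/8$. Then $F\le Q$ on the ball $|u|\le1/2$, and $\langle e^{3Q}\rangle<\infty$.

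If $|\theta|>4T$, some $u$ in this ball has $\theta\cdot u=2T$, that is, $R+a\cdot u=0$. Then $\mathcal E\le Q$, so this region contributes $O(e^{-3t})$ to $S(t)$.

If $|\theta|\le4T$, the choices $u=0$ and $u=\theta/(2|\theta|)$ in (S2) give

$$
D_T(\theta)\ge\max\{-f_0,\ |\theta|/4-Q\}.\tag{S3}
$$

Put $d=(N-P)/2$ and $c_{N,P}=(P/4\pi)^{P/2}/\Gamma(N/2)$. The joint density of $(T,\theta)$ is

$$
c_{N,P}\,T^{d-1}e^{-T-P|\theta|^2/(4T)}.
$$

Substituting $T=t+x$, the contribution of the second region is $t^{d-1}e^{-t}$ times

$$
c_{N,P}\Big\langle\iint\Big(1+\frac xt\Big)^{d-1}e^{-x-\frac{P|\theta|^2}{4(t+x)}}\;
\mathbf 1\{|\theta|\le4(t+x),\ x>D_{t+x}(\theta)\}\,dx\,d\theta\Big\rangle_{A'} .
$$

By (S3), for $t\ge2f_0+1$ the integrand is at most a constant times

$$
(1+|x|)^Ne^{-x}\,\mathbf 1\{x\ge-f_0,\ |\theta|\le4(x+Q)\}.
$$

This bound is integrable, because $Q$ has all moments. As $T\to\infty$, $D_T(\theta)$ increases to $F^*(\theta)=\sup_u\{\theta\cdot u-F(u)\}$. Dominated convergence therefore gives $S(t)/(t^{d-1}e^{-t})\to K$, where

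$$
K=c_{N,P}\Big\langle\int_{\mathbb R^P}e^{-F^*(\theta)}\,d\theta\Big\rangle_{A'}<\infty.\tag{S4}
$$

The growth assumption makes $F^*$ bounded above on $|\theta|\le c$. Hence $K>0$, which proves (3).

If $N\le P+1$, then $-\log S(t)-t=(1-d)\log t+O(1)$ is $o(t)$ and tends to $+\infty$. By (F3) it is not convex, so $S$ is not log-concave. ∎

## S3. Tail for large $P$: proof of Theorem 2

All bounds below are uniform in the bounded teacher, so we may condition on it. Constants $c,C>0$ do not depend on $P$ or $\xi$, and both $P$ and $\xi$ are taken large.

In case (ii), the kernel of $A'$ has dimension $k=P-N+1$. For a vector $x\in\mathbb R^P$, write $x_0$ for its projection on this kernel and $x_1=x-x_0$. Put $L=|u|/\sqrt P$. The growth assumption and Jensen's inequality give

$$
c\sum_i|u_i|^\nu-CP\le f(u)\le CP(1+L^\nu).\tag{S5}
$$

### A. Upper bound on the probability

Taking $u=0$ gives $\mathcal E\le T+CP$. So $\mathcal E>P\xi$ forces $R\ge\sqrt{P\xi}$.

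Define a test vector by

$$
z=\tfrac12\operatorname{sign}(a)\ \text{ in case (i)},\qquad z=\frac{\sqrt P\,a_1}{2|a_1|}\ \text{ in case (ii)}.
$$

In both cases $|z|=\sqrt P/2$, and for $0\le\eta\le1$,

$$
F(-\eta z)\le Q:=P\|A'\|^2/8+CP .
$$

By (F2), $\langle e^{2Q}\rangle\le e^{CP}$.

If $a\cdot z\ge R$, a suitable $\eta$ cancels the square in (S1), and $\mathcal E\le Q$. Otherwise $\eta=1$ gives $\mathcal E\le T-R\,(a\cdot z)/2+Q$. Therefore, with $\sigma=1-1/\xi\ge1/2$,

$$
\mathbf 1\{\mathcal E>P\xi,\ Q\le P\xi\}\le e^{-P\xi+P}\,e^{Q}\,e^{\sigma T}\,e^{-\sqrt{P\xi}\,(a\cdot z)/4}.\tag{S6}
$$

The excluded event $Q>P\xi$ has probability at most $e^{-2P\xi+CP}$, which is absorbed in the bounds below. For a standard normal $n$ we use $\langle e^{-\sqrt\xi|n|/8}\rangle\le C\xi^{-1/2}$.

*Case (i).* The last factor of (S6) equals $\prod_{i=1}^Pe^{-\sqrt\xi|n_i|/8}$, with $n=\sqrt P\,a$. The three random factors are independent, and $\langle e^{\sigma T}\rangle=\xi^{N/2}$. Hence

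$$
S(P\xi)\le e^{-P\xi+CP}\xi^{(N-P)/2}.
$$

*Case (ii).* Given $A'$, the variables $R,a_0,a_1$ are independent. Let $n\in\mathbb R^{N-1}$ be the coordinates of $\sqrt P\,a_1$ in an orthonormal basis of the row space of $A'$. Since $\sqrt P|n|\ge\sum_i|n_i|$, the last factor of (S6) has conditional mean at most $(C\xi^{-1/2})^{N-1}$.

The vector

$$
u=-Ra_0/|a_0|^2\tag{S7}
$$

fits the data exactly, so $\mathcal E\le f(u)$. By (S5), $\mathcal E>P\xi$ then forces $|a_0|\le CRP^{-1/2}\xi^{-1/\nu}$. Bounding the Gaussian density by its maximum, and using $k\ge cP$, this event has conditional probability at most $(CRP^{-1/2}\xi^{-1/\nu})^k$.

Multiply (S6) by the indicator of this event and average. Since

$$
\langle e^{\sigma T}R^k\rangle=\xi^{(N+k)/2}\langle R^k\rangle\le\xi^{(N+k)/2}(CP)^{k/2},
$$

we obtain

$$
S(P\xi)\le e^{-P\xi+CP}\,\xi^{\frac12-k(\frac1\nu-\frac12)} .
$$

### B. Lower bound on the probability

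For a fixed constant $C_1$, let $\Omega$ be the event $P(\xi+C_1)<T\le P(\xi+C_1+1)$. The Gamma density gives

$$
\mathbb P(\Omega)\ge e^{-P\xi-CP}\xi^{N/2-1}.
$$

Given $T$ in this range, each coordinate of $\theta$ in an orthonormal basis lies in $[-h,h]$ with probability at least $ch\,\xi^{-1/2}$, for bounded $h$.

*Case (i), $r<1$.* The loss dominates the OLS loss, a Gamma variable of shape $(N-P)/2$. The same density estimate gives

$$
S(P\xi)\ge e^{-P\xi-CP}\xi^{(N-P)/2-1}.
$$

*Case (i), $g\ge c|w|-C$.* Here $f(u)\ge c\|u\|_1-C_1P$. If $\|\theta\|_\infty\le c$, then (S2) gives $\mathcal E\ge T-C_1P$. Intersecting this event with $\Omega$ yields the same bound.

*Case (ii).* We use the separation of nearly sparse vectors from the others, as in [10]. By (F2) and a union bound over supports, for small $\delta>0$ the following hold with probability tending to one:

- $\|A'\|\le3$;
- $|A'u|\ge c|u_1|$ for all $u$;
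- $|A'u|\ge\frac12\sqrt\alpha\,|u|$ whenever $u$ has at most $\delta P$ nonzero entries.

Fix such an $A'$. Suppose that at most $\delta P$ entries of $u$ exceed $\delta L$ in absolute value. The remaining entries have norm at most $\delta|u|$, so for small $\delta$

$$
|A'u|\ge\big[\tfrac12\sqrt\alpha(1-\delta)-3\delta\big]|u|\ge c|u|.
$$

For every other $u$ we have $\sum_i|u_i|^\nu\ge\delta^{1+\nu}PL^\nu$. Using (S5) and $L^2\ge L^\nu-1$, both alternatives give

$$
\tfrac14|A'u|^2+f(u)\ge c_0PL^\nu-CP\qquad\text{for all }u,\tag{S8}
$$

for some $c_0>0$.

Let $L_0=(2\xi/c_0)^{1/\nu}$, and suppose that

$$
|\theta_1|\le\sqrt P,\qquad|\theta_0|\le c_0\sqrt P\,L_0^{\nu-1}.
$$

If $L\ge L_0$, then (S8) gives $F(u)\ge2P\xi-CP$. If $L\le L_0$, then

$$
\theta\cdot u\le\sqrt P\,|u_1|+c_0PL_0^{\nu-1}L\le\tfrac14|A'u|^2+CP+c_0PL^\nu\le F(u)+C_1P,
$$

for a suitable constant $C_1$. Hence $\mathcal E\ge\min(2P\xi-CP,\ T-C_1P)$, which exceeds $P\xi$ on $\Omega$.

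Imposing the two conditions on $\theta$ coordinate by coordinate gives

$$
S(P\xi)\ge e^{-P\xi-CP}\,\xi^{N/2-1}\,\xi^{-(N-1)/2}\,\xi^{-k(\frac1\nu-\frac12)} .
$$

In every case the upper and lower bounds agree up to a factor $\xi\,e^{CP}$. This proves (4).

### C. Failure of the Legendre formula for $r>1$

Now $\kappa>0$. Suppose a large deviation principle holds with a convex rate function $\psi$. Then $I(\xi)=\inf_{\xi'\ge\xi}\psi(\xi')$ is convex. The two large deviation bounds place every limit point of $-P^{-1}\log S(P\xi)$ between $I(\xi)$ and $I(\xi+1)$. By (4), $I(\xi)-\xi=\kappa\log\xi+O(1)$, contradicting (F3).

To bound $\psi_{\rm L}$, consider three ranges of $s$.

- For $s<-1$, use $\langle e^{-s\mathcal E}\rangle\ge e^{|s|P\xi'}S(P\xi')$ and let $\xi'\to\infty$ in (4). This gives $\Phi(s)=-\infty$.
- For $-1\le s\le0$, we have $\Phi(s)\le0$.
- For $s>0$, Jensen's inequality gives $\Phi(s)\le sm$, where $m=\limsup\langle\mathcal E\rangle/P<\infty$.

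Thus $\psi_{\rm L}(\xi)\le\xi$ for all $\xi\ge m$. ∎

*Weak regularization.* For Lasso or Ridge with $r>1$, the vector (S7) gives $\mathcal E\le C\lambda P(1+\chi^2_N/\chi^2_k)$, with independent chi-squared variables. So there are $C_2,c_2>0$, independent of $\lambda$, with $m\le C_2\lambda$ and $S(C_2\lambda P)\le e^{-c_2P}$. At $\xi=C_2\lambda$ the true exponent is therefore at least $c_2$, whereas $\psi_{\rm L}\le C_2\lambda$ vanishes as $\lambda\to0$.

## S4. Ridge regularizer: proof of Theorem 3

### A. Reduction to a $2\times2$ matrix

Rotate the predictors so that $\beta=\sqrt{vP}\,e_1$. Let $Z\in\mathbb R^{N\times2}$ consist of the first column of $X$ and of $\epsilon$. Let $\tilde A$ consist of the last $P-1$ columns of $A$, and put

$$
M=(I+\tilde A\tilde A^\top/\lambda)^{-1},\qquad B=Z^\top MZ/P .
$$

Minimizing over the last $P-1$ weights gives $\mathcal E/P=\mathcal L(B)$, where

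$$
\mathcal L(B)=\tfrac12\min_{x\in\mathbb R}\big\{(x,1)B(x,1)^\top+\lambda(\sqrt v-x)^2\big\}.
$$

Given $\tilde A$, the two columns of $Y=M^{1/2}Z$ are independent $\mathcal N(0,M)$, and $B=Y^\top Y/P$. Because there are exactly two columns, the determinant enters the density of $Y$ to the first power. That density is

$$
(2\pi)^{-N}e^{-P\operatorname{tr}B/2}\Big\langle\det(I+\tilde A\tilde A^\top/\lambda)\;e^{-\operatorname{tr}(\tilde A^\top YY^\top\tilde A)/(2\lambda)}\Big\rangle_{\tilde A}.
$$

The last exponential changes the covariance of each column of $\tilde A$ from $I/P$ to $\Sigma/P$, where $\Sigma=(I+YY^\top/(\lambda P))^{-1}$. The average is therefore

$$
\det(I+B/\lambda)^{-(P-1)/2}\,\Delta,\qquad\Delta=\langle\det(I+\tilde A^\top\Sigma\tilde A/\lambda)\rangle .
$$

Let $\Delta_n$ be the value of $\Delta$ when $\Sigma$ is replaced by an orthogonal projection of rank $n$. Since $\Sigma$ lies between a projection of rank $N-2$ and the identity, $\Delta_{N-2}\le\Delta\le\Delta_N$. Adding a row $a$ multiplies the determinant by at most $1+|a|^2/\lambda$, so $\Delta_{n+1}\le(1+1/\lambda)\Delta_n$.

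Lebesgue measure in $Y$ pushes forward to a multiple of $(\det B)^{(N-3)/2}dB$. Up to a factor between $1$ and $(1+1/\lambda)^2$, the density of $B$ is thus proportional to

$$
(\det B)^{(N-3)/2}\,\det(\lambda I+B)^{-(P-1)/2}\,e^{-P\operatorname{tr}B/2}.\tag{S9}
$$

A scalar law of this form appears in Dyson's disordered chain [11].

### B. Rate function

Let $b_1,b_2$ be the eigenvalues of $B$. Minus the logarithm of (S9), divided by $P$, converges locally uniformly on $B\succ0$ to $j(b_1)+j(b_2)$ plus a constant. For large $P$ it is bounded below by $c\sum_i(b_i+|\log b_i|)-C$. Moreover

$$
2j'(b)=1-\frac\alpha b+\frac1{\lambda+b}
$$

is negative for $b<b_\star$ and positive for $b>b_\star$, and $j(b_\star)=0$. By Laplace's method, $B$ satisfies a large deviation principle on the open cone, with good rate function $J(B)=j(b_1)+j(b_2)$.

The map $\mathcal L$ is continuous, so the contraction principle gives $\psi(\xi)=\inf\{J(B):\mathcal L(B)=\xi\}$. Also, $\mathcal L$ is monotone in the matrix order, and $\mathcal L(bI)=\ell(b)$ is an increasing bijection of $(0,\infty)$.

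If $\mathcal L(B)=\ell(b)$, monotonicity places $b$ between the two eigenvalues of $B$. Since $j\ge0$ first decreases and then increases, $J(B)\ge j(b)$.

For equality, let $x_b=\lambda\sqrt v/(\lambda+b)$, the minimizer in $\mathcal L(bI)$. Choose $B$ with eigenvalue $b$ along $(x_b,1)$ and eigenvalue $b_\star$ in the orthogonal direction. At $x_b$, the convex objectives for $B$ and for $bI$ have the same value and the same derivative, namely zero. Hence $\mathcal L(B)=\ell(b)$ and $J(B)=j(b)$. This proves $\psi(\ell(b))=j(b)$.

### C. Upper tail

The large deviation lower bound gives $\Phi(s)\le\inf_\xi\{\psi(\xi)+s\xi\}$ for all $s$. Varadhan's lemma gives equality for $s>-1$, since $\mathcal E\le T+\lambda vP/2$ supplies its moment condition. As $\psi'=j'/\ell'\to1$ at infinity, $\Phi(s)=-\infty$ for $s<-1$.

Put $\tau=b/(\lambda+b)\in(0,1)$. For $\sigma\in[0,1]$, the sign of $\psi'-\sigma$ is that of

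$$
2b\,(j'-\sigma\ell')=(1-\sigma)\frac{\lambda\tau}{1-\tau}+\tau-\sigma\lambda v\,\tau(1-\tau)-\alpha .\tag{S10}
$$

The right side is convex in $\tau$ and negative at $\tau=0$. It therefore has at most one zero, where it changes sign from negative to positive. So any point with $\psi'=\sigma$ is the global minimum of $\psi(\xi)-\sigma\xi$. It follows that $\psi_{\rm L}=\psi$ wherever $0\le\psi'<1$.

If $\alpha\ge1$, then (S10) with $\sigma=1$ is negative on $(0,1)$. Thus $\psi'<1$ everywhere, and $\psi_{\rm L}=\psi$ on $[\xi_\star,\infty)$.

If $\alpha<1$, it changes sign once, at $\tau_c$. Thus $\psi'<1$ below $\xi_c$ and $\psi'>1$ above it. For $\xi\ge\xi_c$ and $s\ge-1$,

$$
\Phi(s)-s\xi\le\psi(\xi_c)-s(\xi-\xi_c)\le\psi(\xi_c)+\xi-\xi_c .
$$

The tangents to $\psi$ at points increasing to $\xi_c$ approach this bound. This proves (a).

As $\lambda\to0$ with $\alpha<1$, the zeros of (S10) for $\sigma=0$ and $\sigma=1$ both tend to $\alpha$. Since $\ell=\frac\lambda2[\tau/(1-\tau)+v\tau]$, we get $\xi_c/\xi_\star\to1$.

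### D. Convexity

The function $\psi$ is convex exactly when

$$
\frac{j'(b)}{\ell'(b)}=\frac{1-\alpha/b+1/(\lambda+b)}{1+\lambda^2v/(\lambda+b)^2}
$$

is nondecreasing in $b$. With $x=\lambda/b$, its derivative in $b$ is a positive multiple of

$$
\alpha(1+x)^2-1-\frac{v\,x^2}{(1+x)^2}\,h(x),\qquad h(x)=\alpha-1-2\lambda-\alpha x^2-\frac{2\lambda}x .
$$

For $\alpha\ge1$, this is nonnegative for all $x>0$ if and only if

$$
v\le v_c:=\inf_{x>0:\ h(x)>0}\frac{(1+x)^2\,[\alpha(1+x)^2-1]}{x^2h(x)},\tag{S11}
$$

where $\inf\emptyset=\infty$. The maximum of $h$ is attained at $x^3=\lambda/\alpha$ and equals $\alpha-1-2\lambda-3(\alpha\lambda^2)^{1/3}$. This gives (6) and completes the proof. ∎

### E. Random teacher weights

Let the $\beta_j$ be i.i.d., with $\langle e^{c\beta_j^2}\rangle<\infty$ for some $c>0$. Then $|\beta|^2/P$ has a good Cramér rate function $I_p$ and is independent of $B$. The contraction principle gives the rate function

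$$
\inf_v\{I_p(v)+\psi_v(\xi)\},
$$

where $\psi_v$ is that of Theorem 3.

For centered Gaussian weights of variance $v_0$, $I_p(v)=\frac12[v/v_0-1-\log(v/v_0)]$. Parametrize $v=(2\xi-b)(\lambda+b)/(\lambda b)$ by $b\in(0,2\xi)$. Then

$$
I_p(v)+j(b)\ge\frac{\xi}{\lambda v_0}+\frac b2\Big(1-\frac1{\lambda v_0}\Big)+\frac{\xi}{v_0b}-C(1+|\log b|+\log\xi),
$$

with equality up to $O(\log\xi)$ at $b=\sqrt\xi$. If $\lambda v_0>1$, the rate function therefore exceeds $\xi/(\lambda v_0)$ by a term of exact order $\sqrt\xi$. By (F3) it is non-convex at every $r$. The assumption of a fixed teacher in Theorem 1(a) thus cannot be dropped.

## S5. Further consistency checks

### A. OLS for $P<N$

The derivation of (S4) used the growth of $G$ only to show $K>0$, so the formula also applies to $G=0$. Then $F^*(\theta)=\frac12\theta^\top(A'^\top A')^{-1}\theta$, and the Bartlett decomposition gives

$$
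\Big\langle\int e^{-F^*}d\theta\Big\rangle=(2\pi)^{P/2}\big\langle\det(A'^\top A')^{1/2}\big\rangle=\Big(\frac{4\pi}P\Big)^{P/2}\frac{\Gamma(N/2)}{\Gamma(\frac{N-P}2)} .
$$

Hence $K=1/\Gamma(\frac{N-P}2)$, the exact constant of the Gamma tail.

### B. Replica equations for Ridge

For $\beta_j^2=v$, the saddle-point system of [1] reduces to the single equation

$$
x=1+s+\frac1{\lambda+1/(rx)}+\frac{s\lambda^2v}{(\lambda+1/(rx))^2}.
$$

Under $x=\alpha/b$ this becomes $j'(b)+s\ell'(b)=0$, and the expression for $\Phi_{\rm Ridge}$ in [1] becomes $j(b)+s\ell(b)$. Following the solutions as a curve in $b$ therefore reproduces (5). For $r>1$ and $\xi>\xi_c$, this curve has $s=-\psi'(\xi)<-1$, so it no longer represents the Laplace transform.

For $r=0.4202$, $\lambda=0.5$ and $v=1$, Eq. (5) gives $\xi_\star=0.9991$, the value reported in [1]. Both parameter pairs used there to test the Ridge rate function, $(r,\lambda)=(0.75,0.5)$ and $(0.4202,0.5)$, have $r<1$ and $v_c=\infty$. They lie in the convex region, consistent with the agreement found in those simulations.
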